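\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Optimal bounds between two orders of relaxation]{Optimal bounds between the two orders of dimension reduction and relaxation to structured deformations}
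\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A thin body with submacroscopic slips and separations can be assigned an energy by reducing the dimension and relaxing to structured deformations, in either order.
Carita, Matias, Morandotti, and Owen derived cell formulas for the two resulting energies and compared them for one purely interfacial initial energy.
We fix an arbitrary continuous, coercive, positively one-homogeneous, subadditive interfacial density and an arbitrary state.
We determine, up to its boundary, the set of pairs of values taken by the two relaxed bulk densities as the initial bulk density ranges over the class with growth of order $p>1$.
This is a convex region described by a finite-dimensional maximum problem.
It follows that the energy obtained by reducing the dimension first is bounded by a multiple of the other one, uniformly in the bulk density, while no such bound holds in the opposite direction.
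We compute the best constant. It is never smaller than $3$, it equals $3$ for the interfacial density $|\lambda|$, and it equals $1/(2\eps)+O(1)$ for $|\lambda\cdot\nu|+\eps|\lambda|$ as $\eps\to0^+$.
The examples are multi-well energies, which we estimate from below by constructing divergence-free stress fields one well at a time.
\end{abstract}

\keywords{Dimension reduction, structured deformations, relaxation, optimal bounds, laminates, Lipschitz truncation}
\subjclass[2020]{49J45 (74K15, 74A60, 74G65)}

\maketitle
\tableofcontents

\section{Introduction}

The effective energy of a thin sheet with many small cracks depends on two small lengths: the thickness of the sheet and the size of the slips and separations inside it.
There is a variational limit for each of them.
Dimension reduction (DR) replaces the sheet by a membrane carrying a director field \cite{BFM,BF,LDR}.
Relaxation to structured deformations (SD) \cite{CF,DPO} replaces the deformation by a pair $(g,G)$, in which the difference $\nabla g-G$ records the submacroscopic slips and separations, also called disarrangements.
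We refer to \cite{MMO} for an account of the latter theory.

Carita, Matias, Morandotti, and Owen \cite{CMMO} carried out the two limits in succession.
Starting from a bulk density $W$ and an interfacial density $h$, they followed two paths:
\begin{align*}
\text{left-hand path:}&\quad (W,h)\xrightarrow{\ \mathrm{DR}\ }(W_{3d,2d},h_{3d,2d})\xrightarrow{\ \mathrm{SD}\ }(W_L,h_L),\\
\text{right-hand path:}&\quad (W,h)\xrightarrow{\ \mathrm{SD}\ }(W_{3d,SD},h_{3d,SD})\xrightarrow{\ \mathrm{DR}\ }(W_R,h_R).
\end{align*}
Using the explicit formulas of \cite{BMMO,OP}, they proved that the results agree when $W=0$ and $h(\lambda,\nu)=|\lambda\cdot\nu|$, and they left the general comparison open \cite[Sections 5 and 7]{CMMO}.
The relaxation of a general purely interfacial energy was computed by \v{S}ilhav\'y \cite{S}.
When a nonconvex bulk term is present, however, the relaxed density need not split into a bulk part and a disarrangement part \cite{Larsen}, and there is no general way to evaluate the cell formulas.
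Later work has extended the representation theory in several directions (see, \emph{e.g.}, \cite{DZ,DF,KKMZ}), but we know of no published comparison of the two paths beyond that in \cite{CMMO}.

In this paper we find the optimal inequalities between $W_L$ and $W_R$ that hold, at a given state and for a given $h$, regardless of $W$.
We do so for every $h$ allowed in the representation theorems of \cite{CMMO}, with no assumption of isotropy or of symmetry about the mid-plane.

\subsection{Statement of the problem and results}
Fix $p>1$.
Let $W\colon\R^{3\times3}\to[0,+\infty)$ and $h\colon\R^3\times\Sp^2\to[0,+\infty)$ be continuous, with $h(-\lambda,-\nu)=h(\lambda,\nu)$, so that the interfacial energy is independent of the orientation of the jump set.
We adopt the hypotheses of \cite{CMMO}:
\begin{itemize}
\item[$(H_1)$] for some $c_W>0$ and all $X,Y\in\R^{3\times3}$,
\[
W(X)\ge c_W^{-1}|X|^p,\qquad |W(X)-W(Y)|\le c_W|X-Y|(1+|X|^{p-1}+|Y|^{p-1});
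\]
\item[$(H_2)$] $c_h^{-1}|\lambda|\le h(\lambda,\nu)\le c_h|\lambda|$ for some $c_h\ge1$ and all $\lambda,\nu$;
\item[$(H_3)$] $h$ is positively $1$-homogeneous in $\lambda$;
\item[$(H_4)$] $h$ is subadditive in $\lambda$.
\end{itemize}
When $W$ varies, the constant $c_W$ is allowed to vary with it.

We recall the cell formulas.
Let $Q'\subset\R^2$ and $Q\subset\R^3$ be the open unit cubes centered at the origin, and let $Q_\nu\subset\R^N$ be such a cube rotated so that two faces are normal to $\nu$.
For an interfacial density $\psi$ on $\R^3\times\Sp^{N-1}$, $N=2,3$, set
\begin{gather*}
\cS_\psi(u):=\int_{S(u)}\psi([u],\nu(u))\de\mathcal H^{N-1},\\
\mathcal R\psi(\lambda,\nu):=\inf\big\{\cS_\psi(u):u\in SBV(Q_\nu;\R^3),\ \nabla u=0,\ u=\lambda\chi_{\{x\cdot\nu>0\}}\text{ on }\partial Q_\nu\big\}.
\end{gather*}
For $\eta\in\Sp^1$ write $\tilde\eta:=(\eta,0)$ and $\tilde\psi(\lambda,\eta):=\psi(\lambda,\tilde\eta)$. The interfacial densities are
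\[
h_{3d,2d}:=\mathcal R\tilde h,\qquad h_L:=\mathcal Rh_{3d,2d},\qquad h_{3d,SD}:=\mathcal Rh,\qquad h_R:=\mathcal R\tilde h_{3d,SD}.
\]
We abbreviate $W_{3d,2d}(A,d)$ to $w(A,d)$ and $W_{3d,SD}((A|d),B)$ to $H(A,B,d)$.
At a \emph{state} $(A,B,d)\in\R^{3\times2}\times\R^{3\times2}\times\R^3$, the bulk densities are
\begin{align*}
w(A,d)&:=\inf\Big\{\int_{Q'}W(\nabla u|z)+\cS_{\tilde h}(u):u|_{\partial Q'}=Ax,\ \int_{Q'}z=d\Big\},\\
W_L(A,B,d)&:=\inf\Big\{\int_{Q'}w(\nabla u,d)+\cS_{h_{3d,2d}}(u):u|_{\partial Q'}=Ax,\ \int_{Q'}\nabla u=B\Big\},\\
H(A,B,d)&:=\inf\Big\{\int_{Q}W(\nabla u)+\cS_{h}(u):u|_{\partial Q}=(A|d)x,\ \int_{Q}\nabla u=(B|d)\Big\},\\
W_R(A,B,d)&:=\inf\Big\{\int_{Q'}H(\nabla u,B,z)+\cS_{\tilde h_{3d,SD}}(u):u|_{\partial Q'}=Ax,\ \int_{Q'}z=d\Big\}.
\end{align*}
Here $u\in SBV$ and $z\in L^p$ take values in $\R^3$, and $\nabla u\in L^p$.
Given a nonempty bounded open set $\omega\subset\R^2$ and $(g,G,d)\in SBV(\omega;\R^3)\times L^1(\omega;\R^{3\times2})\times L^p(\omega;\R^3)$, let
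\[
\cF_L(g,G,d):=\int_\omega W_L(\nabla g,G,d)+\cS_{h_L}(g),\qquad
\cF_R(g,G,d):=\int_\omega W_R(\nabla g,G,d)+\cS_{h_R}(g).
\]
By \cite[Theorems 3.5 and 4.3]{CMMO}, these are the doubly relaxed energies $\cF_{3d,2d,SD}$ and $\cF_{3d,SD,2d}$.
Our proofs use only the formulas above.

The answer is expressed through three functions which depend on $h$ alone.
The first two are the subadditive envelopes studied in \cite{S}: for $P\in\R^{3\times3}$ and $M\in\R^{3\times2}$,
\begin{align*}
\Phi_3(P)&:=\inf\Big\{\sum_i h(\lambda_i,\nu_i):\sum_i\lambda_i\otimes\nu_i=P,\ \nu_i\in\Sp^2\Big\},\\
\Phi_2(M)&:=\inf\Big\{\sum_i h(\lambda_i,\tilde\eta_i):\sum_i\lambda_i\otimes\eta_i=M,\ \eta_i\in\Sp^1\Big\},
\end{align*}
where the sums are finite.
Let $P^\alpha$ consist of the first two columns of $P$. The third function is defined, for $r\ge\Phi_3(M|0)$ and again with finite sums, by
\begin{equation}\label{Theta}
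\Theta(M,r):=\sup\Big\{\sum_i\Phi_2(P_i^\alpha):\sum_iP_i=(M|0),\ \sum_i\Phi_3(P_i)\le r\Big\}.
\end{equation}
Our results concern the inequalities
\begin{equation}\label{region}
r\ge\Phi_3(M|0),\qquad \Phi_2(M)\le\ell\le\Theta(M,r)+\Phi_2(M)+\Phi_2(-M),
\end{equation}
where $M:=A-B$. In the three statements below, $h$ satisfies $(H_2)$--$(H_4)$.

\begin{theorem*}[Theorem \ref{bounds}]
For every state and every $W$ satisfying $(H_1)$, the numbers $r=W_R(A,B,d)$ and $\ell=W_L(A,B,d)$ satisfy \eqref{region}.
\end{theorem*}

The main result is the converse.

\begin{theorem*}[Theorem \ref{main}]
For every state, each pair $(r,\ell)$ that satisfies the three inequalities in \eqref{region} strictly is attained in this way by some $W$ satisfying $(H_1)$.
\end{theorem*}

For example, let $h(\lambda,\nu)=|\lambda|$ and let $|M|_*$ be the sum of the singular values of $M$. Then \eqref{region} reads
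\begin{equation}\label{euclid}
W_R\ge|A-B|_*,\qquad |A-B|_*\le W_L\le W_R+2|A-B|_*.
\end{equation}

\begin{theorem*}[Theorem \ref{constant}]
The least constant $\kappa(h)$ such that $\cF_L\le\kappa(h)\cF_R$ for all $W$ satisfying $(H_1)$ is
\begin{equation}\label{kappa}
\kappa(h)=\max\big\{\Theta(M,1)+\Phi_2(M)+\Phi_2(-M):\Phi_3(M|0)\le1\big\}.
\end{equation}
It lies between $3$ and $3c_h^2$. No bound $\cF_R\le C\cF_L$ holds with $C$ independent of $W$.
\end{theorem*}

\begin{remark}
The three terms in the upper bound of \eqref{region} describe a competitor for the left-hand path.
One first reproduces the microstructure of the right-hand path with cracks whose normals lie in the mid-plane, at a cost of at most $\Theta(M,r)$.
One then changes the mean gradient from $A$ to $B$ by further cracks, and in the second relaxation one changes it back to $A$.
The last two steps seem wasteful, but Theorem \ref{main} shows that this competitor can be arbitrarily close to optimal.

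To prove this we need a sharp lower bound for a nonconvex, vectorial problem with linear growth.
We take a multi-well energy whose wells have widely separated magnitudes, and we construct a divergence-free stress field which is almost optimal on each well.
The passage from one well to the next allows only a special rank-one change of the stress (Lemma \ref{onestep}).
A geometric argument shows that such changes suffice for every $h$ (Proposition \ref{saturation}).
The constraint on the director then controls the volume fractions of the wells.

The analytic tool is the sharp truncation of M\"uller \cite{M}, which refines that of Zhang \cite{Z}.
Laminates with rapidly growing atoms are familiar from counterexamples to $L^1$ estimates \cite{CFM}.
The structure of gradients concentrating on sets of small volume is described in general by the vanishing mass theorem of Gennaioli and Rindler \cite{GR}, which we shall not need.
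\end{remark}

Section \ref{sect:prel} contains the notation, a reformulation of the cell formulas, and the results on laminates and truncation that we use.
The inequalities \eqref{region} are proved in Section \ref{sect:bounds} and their optimality in Section \ref{sect:opt}.
In Section \ref{sect:const} we derive \eqref{kappa} and evaluate it in examples.
Section \ref{sect:concl} discusses the scope of the results.

\section{Preliminaries}\label{sect:prel}

From now on, $h$ satisfies $(H_2)$--$(H_4)$. For functions of bounded variation we refer to \cite{AFP}.

\subsection{Notation}
\begin{itemize}
\item[-] $X:Y$ and $|X|$ are the Euclidean inner product and norm of matrices, and $\|X\|$ is the operator norm;
\item[-] $|E|$ is the Lebesgue measure of $E$, and integrals written without a measure are taken with respect to it;
\item[-] \emph{periodic} means $Q'$-periodic on $\R^2$, and measures of periodic sets and integrals of periodic functions are taken over $Q'$;
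\item[-] $x^\perp:=(-x_2,x_1)$, and $\nabla^\perp\psi$ is the matrix with rows $(\nabla\psi_i)^\perp$, for $\psi\colon\R^2\to\R^3$;
\item[-] $V_\delta$ is the closed $\delta$-neighborhood of the set $V$;
\item[-] $C$ denotes a positive constant whose value is not kept fixed.
\end{itemize}

\subsection{Subadditive envelopes and cell formulas}
The functions $\Phi_2$ and $\Phi_3$ are sublinear, that is, convex and positively $1$-homogeneous.
For $h=|\lambda|$ both equal $|\cdot|_*$, by the singular value decomposition. Hence in general
\begin{equation}\label{Phibounds}
c_h^{-1}|\cdot|_*\le\Phi_N\le c_h|\cdot|_*,\qquad \Phi_3(M|0)\le\Phi_2(M).
\end{equation}
In particular, $\Phi_2$ is $2c_h$-Lipschitz.
Part (i) of the next lemma is essentially contained in \cite{S}.

\begin{lemma}\label{convert}
Let $U\subset\R^N$ be an open cube centered at $0$, let $\psi=h$ if $N=3$ and $\psi=\tilde h$ if $N=2$, and let $\eps>0$.
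\begin{itemize}
\item[(i)] For every $P\in L^1(U;\R^{3\times N})$ there is $v\in SBV(U;\R^3)$ with zero trace such that $\nabla v=-P$ and $\cS_\psi(v)\le\int_U\Phi_N(P)+\eps$.
\item[(ii)] If $\Psi\ge0$ is sublinear and $u\in SBV(U;\R^3)$ has trace $Xx$, there is $\varphi\in C_c^\infty(U;\R^3)$ such that
\[
\int_U\Psi(X+\nabla\varphi-\nabla u)\le\int_{S(u)}\Psi([u]\otimes\nu(u))\de\mathcal H^{N-1}+\eps.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose first that $P=\chi_D\,\lambda\otimes\nu$ for a cube $D\Subset U$. The functions
\[
v_k:=k^{-1}\big(\lfloor kx\cdot\nu\rfloor-kx\cdot\nu\big)\chi_D\,\lambda
\]
tend to zero uniformly and satisfy $\nabla v_k=-P$ and $\cS_\psi(v_k)\to\psi(\lambda,\nu)|D|$.
In general, approximate $P$ by a step function, do the same with the remainder, and continue.
Decomposing the values into dyads, we obtain $P=\sum_{i\ge1}\chi_{D_i}\lambda_i\otimes\nu_i$ in $L^1$, with $\sum_i\psi(\lambda_i,\nu_i)|D_i|\le\int_U\Phi_N(P)+\eps/2$.
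For the $i$-th term choose a function as above whose supremum norm and excess energy are less than $2^{-i-1}\eps$.
By $(H_2)$, the series of these functions converges in the $BV$ norm.
Its sum lies in $SBV$ and has zero trace, and the estimate follows from $(H_4)$.

(ii) Extend $v:=u-Xx$ by zero; this creates no jump on $\partial U$.
For $s<1$, the function $v_s:=sv(\cdot/s)$ has compact support in $U$, and $\nabla v_s\to\nabla v$ in $L^1$ as $s\to1$.
Let $\varphi:=\phi_\delta*v_s$ be a mollification. In $U$ we have
\[
\Psi(X+\nabla\varphi-\nabla u)\le\Psi(\phi_\delta*D^sv_s)+C|\phi_\delta*\nabla v_s-\nabla v|.
\]
By Jensen's inequality, the integral of the first term is at most $s^N\int_{S(u)}\Psi([u]\otimes\nu(u))\de\mathcal H^{N-1}$.
It suffices to take $s$ close to $1$ and then $\delta$ small.
\end{proof}

The lemma removes the jumps from the cell formulas. For a related reformulation see \cite[Theorem 6.1]{KKMZ}.

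\begin{proposition}\label{smooth}
We have
\begin{equation}\label{surf}
\begin{gathered}
h_L(\lambda,\eta)\le h_{3d,2d}(\lambda,\eta)=\Phi_2(\lambda\otimes\eta),\\
h_{3d,SD}(\lambda,\nu)\ge\Phi_3(\lambda\otimes\nu),\qquad h_R(\lambda,\eta)\ge\Phi_3(\lambda\otimes\tilde\eta).
\end{gathered}
\end{equation}
If $W$ satisfies $(H_1)$, then, with $\varphi\in C_c^\infty$ and $G,z,Y\in L^p$,
\begin{align}
w(A,d)&=\inf\Big\{\int_{Q'}W(G|z)+\Phi_2(A+\nabla\varphi-G):\int_{Q'}z=d\Big\},\label{F1}\\
W_L(A,B,d)&=\inf\Big\{\int_{Q'}w(G,d)+\Phi_2(A+\nabla\varphi-G):\int_{Q'}G=B\Big\},\label{F2}\\
H(A,B,d)&=\inf\Big\{\int_{Q}W(Y)+\Phi_3((A|d)+\nabla\varphi-Y):\int_{Q}Y=(B|d)\Big\},\label{F3}\\
W_R(A,B,d)&\ge\inf\Big\{\int_{Q'}H(G,B,z)+\Phi_3(A+\nabla\varphi-G\,|\,0):\int_{Q'}z=d\Big\}.\label{F4}
\end{align}
Moreover, $W_R\le H$.
\end{proposition}

\begin{proof}
By the Gauss--Green formula, every competitor for $\mathcal R\psi(\lambda,\nu)$ satisfies $\int_{S(u)}[u]\otimes\nu(u)\de\mathcal H^{N-1}=\lambda\otimes\nu$.
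The lower bounds in \eqref{surf} then follow from Jensen's inequality, and $\mathcal R\psi\le\psi$ is clear.
For the upper bound on $h_{3d,2d}$, use coordinates in which $\eta=e_2$, and for $0<\delta<1$ let
\[
f(x):=\min\Big\{1,\frac{x_2^+}{\delta(1/2-|x_1|)}\Big\}.
\]
Then $f\in W^{1,1}(Q_\eta)$ has trace $\chi_{\{x_2>0\}}$, with $|\partial_1f|\le\delta\,\partial_2f$ and $\int\partial_2f=1$.
Let $v$ be given by Lemma \ref{convert}(i) for $P=\lambda\otimes\nabla f$.
The competitor $\lambda f+v$ has energy at most $\Phi_2(\lambda\otimes\eta)+c_h|\lambda|\delta+\eps$.

The inequalities ``$\ge$'' in \eqref{F1}--\eqref{F4} follow from \eqref{surf} and Lemma \ref{convert}(ii), with $\nabla u$ in the role of $G$ or $Y$.
For ``$\le$'' in \eqref{F1} and \eqref{F2}, take $u:=Ax+\varphi+v$, where $v$ is given by Lemma \ref{convert}(i) for $P=A+\nabla\varphi-G$, and use $h_{3d,2d}\le\tilde h$.
The same argument gives \eqref{F3}.
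Finally, $u=Ax$ and $z=d$ give $W_R\le H$.
\end{proof}

\begin{lemma}\label{Thetaprop}
On the cone $\{(M,r):r\ge\Phi_3(M|0)\}$, the function $\Theta$ is finite, concave, positively $1$-homogeneous, and upper semicontinuous. It satisfies
\begin{equation}\label{Thetamon}
\Theta(M,\Phi_3(M|0))\ge\Phi_2(M),\qquad\Theta(M,r+s)\ge\Theta(M,r)+s\quad(s\ge0).
\end{equation}
If $P\in L^1(Q;\R^{3\times3})$ and $\int_QP=(M|0)$, then $\int_Q\Phi_2(P^\alpha)\le\Theta\big(M,\int_Q\Phi_3(P)\big)$.
\end{lemma}

\begin{proof}
The triples $\big(\sum_iP_i,\sum_i\Phi_3(P_i),\sum_i\Phi_2(P_i^\alpha)\big)$ form the cone over the convex hull of the compact set $\{(P,1,\Phi_2(P^\alpha)):\Phi_3(P)=1\}$.
This cone is closed and convex, and its elements are bounded in terms of their second entry.
This proves the first and the last assertions.
For \eqref{Thetamon}, take the single matrix $(M|0)$ in \eqref{Theta}, or add to a given family two matrices $\pm(M'|0)$ with $\Phi_3(M'|0)+\Phi_3(-M'|0)=s$ and use \eqref{Phibounds}.
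\end{proof}

By Carath\'eodory's theorem, eleven matrices suffice in \eqref{Theta}.

\subsection{Laminates and truncation}
A \emph{laminate of finite order} with barycenter $X$ is a probability measure obtained from $\delta_X$ by finitely many splittings.
Each splitting divides an atom, or part of one, into two atoms which have the same total mass and barycenter and differ by a matrix of rank one.
We use two classical results. The first follows from \cite[Lemma 3.2]{MS} by smooth approximation.

\begin{lemma}\label{laminate}
Let $\sum_j\theta_j\delta_{X_j}$ be a laminate of finite order with barycenter $X\in\R^{3\times N}$, and let $\eps>0$.
There are a partition of the unit cube of $\R^N$ into sets $E_j$ with $|E_j|=\theta_j$, and a smooth map $\varphi$ compactly supported in the cube, such that $\sum_j\int_{E_j}|X+\nabla\varphi-X_j|<\eps$.
\end{lemma}

The second is \cite[Proposition 2]{BJ}, combined with the truncation of \cite{Z}.

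\begin{theorem}\label{twowell}
Let $X_\pm\in\R^{3\times3}$ with $\operatorname{rank}(X_+-X_-)\ge2$.
If $u_k\in W^{1,1}(Q;\R^3)$ and $\dist(\nabla u_k,\{X_+,X_-\})\to0$ in $L^1$, then a subsequence of $\nabla u_k$ converges in $L^1$ to $X_+$ or to $X_-$.
\end{theorem}

We also need mollification with variable radius.
Fix a smooth probability density $\phi$ supported in the unit disc.
If $\rho\ge0$ is periodic and $s$-Lipschitz, with $s\le1/2$, set
\[
T_\rho f(x):=\int f(x+\rho(x)y)\phi(y)\de y.
\]
Then $T_\rho f=f$ on $\{\rho=0\}$.
The maps $x\mapsto x+\rho(x)y$ are bi-Lipschitz.
Hence, if $f$ is Lipschitz with periodic gradient, then $T_\rho f$ is Lipschitz, $T_\rho f-f$ is periodic, and the chain rule gives
\begin{equation}\label{T1}
|\nabla T_\rho f-T_\rho\nabla f|\le s\,T_\rho|\nabla f|\quad\text{a.e.}
\end{equation}
If $f$ is only bounded, differentiation of the kernel shows that $T_\rho f$ is locally Lipschitz in $\{\rho>0\}$, with
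\begin{equation}\label{T2}
|\nabla T_\rho f|\le C\|f\|_\infty/\rho.
\end{equation}
We write $f^*(x)$ for the supremum of the means of $|f|$ over open discs containing $x$.
For periodic $f$, the maximal inequality reads $|\{f^*>t\}|\le Ct^{-1}\int|f|$.

The following is a periodic version of M\"uller's truncation \cite{M}. We include the short proof.

\begin{lemma}\label{trunc}
For every $\delta\in(0,1)$ there is $C_\delta$ with the following property.
Let $V\subset\{x\in\R^2:|x|\le2\}$ be compact and convex, let $m\colon\R^2\to\R$ be Lipschitz with periodic gradient, and assume $C_\delta\int\dist(\nabla m,V)<1$.
Then there is a Lipschitz function $\hat m$ such that $\hat m-m$ is periodic,
\[
\nabla\hat m\in V_\delta\ \text{ a.e.},\qquad|\{\hat m\ne m\}|\le C_\delta\int\dist(\nabla m,V).
\]
\end{lemma}

\begin{proof}
Let $f:=\dist(\nabla m,V)$ and $U:=\{f^*>s^3\}$, where $s\le1/2$ will depend only on $\delta$.
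The set $U$ is open and $|U|\le Cs^{-3}\int f=:C_\delta\int f<1$.
Set $\rho:=s\dist(\cdot,\R^2\setminus U)$ and $\hat m:=T_\rho m$.
For $x\in U$, the disc of center $x$ and radius $2\rho(x)/s$ meets $\R^2\setminus U$.
The mean of $f$ over the concentric disc of radius $\rho(x)$ is therefore at most $4s$.
Since $f\le s^3$ a.e.\ outside $U$, we get $T_\rho f\le Cs$ a.e.
By the convexity of $V$ and \eqref{T1},
\[
\dist(\nabla\hat m,V)\le T_\rho f+s(2+T_\rho f)\le Cs,
\]
which is at most $\delta$ for small $s$.
\end{proof}

\section{Bounds between the two paths}\label{sect:bounds}

\begin{theorem}\label{bounds}
Assume $(H_1)$--$(H_4)$. For every state $(A,B,d)$, the numbers $r=W_R(A,B,d)$ and $\ell=W_L(A,B,d)$ satisfy \eqref{region} with $M=A-B$.
\end{theorem}

We first record that a second relaxation in both variables does not lower $w$. This is the counterpart of the convexity properties of the membrane density in \cite{BFM}.

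\begin{lemma}\label{stable}
The function $w(A,\cdot)$ is convex. For all $\varphi\in C^\infty_c(Q';\R^3)$ and $G,z\in L^p$ with $\int_{Q'}z=d$,
\begin{equation}\label{cross}
w(A,d)\le\int_{Q'}w(G,z)+\Phi_2(A+\nabla\varphi-G).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $(G,z)$ takes a constant value $(G^i,z^i)$ on each square of a uniform grid.
Place in that square a rescaled, almost optimal competitor $(\varphi_i,G_i,z_i)$ for $w(G^i,z^i)$ in \eqref{F1}, and add all the $\varphi_i$ to $\varphi$.
Since
\[
\Phi_2(A+\nabla\varphi+\nabla\varphi_i-G_i)\le\Phi_2(A+\nabla\varphi-G^i)+\Phi_2(G^i+\nabla\varphi_i-G_i),
\]
we obtain \eqref{cross} for such step functions.
It follows that $w$ is Lipschitz in $A$, uniformly in $d$, and midpoint convex in $d$.
As $0\le w(A,d)\le W(A|d)\le C(1+|A|^p+|d|^p)$, the function $w$ is convex in $d$ and continuous.
The general case follows by approximation in $L^p$.
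\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
Jensen's inequality in \eqref{F2} and \eqref{F3} gives $\ell\ge\Phi_2(M)$ and $H(G,B,z)\ge\Phi_3(G-B|0)$.
Inserting the latter in \eqref{F4} gives $r\ge\Phi_3(M|0)$.
We prove the upper bound in three steps.

\smallskip\noindent\textit{\textbf{Step 1} (Slicing).}
Let $(\varphi,Y)$ be admissible in \eqref{F3}, and let $P:=(A|d)+\nabla\varphi-Y$, so that $\int_QP=(M|0)$.
For a.e.\ $x_3$, the restriction of $(\varphi,Y)$ to $Q'\times\{x_3\}$ is admissible in \eqref{F1} for the director $\int_{Q'}Y(\cdot,x_3)e_3$.
These directors have mean $d$.
By the convexity of $w(A,\cdot)$ and Lemma \ref{Thetaprop},
\[
w(A,d)\le\int_QW(Y)+\Phi_2(P^\alpha)\le\Theta\Big(M,\int_QW(Y)+\Phi_3(P)\Big).
\]
Since $\Theta$ is upper semicontinuous, $w(A,d)\le\Theta(A-B,H(A,B,d))$ at every state.

\smallskip\noindent\textit{\textbf{Step 2} (The second relaxation on the right).}
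Let $(\varphi,G,z)$ be admissible in \eqref{F4}, and let $\Delta:=A+\nabla\varphi-G$.
We use \eqref{cross}, Step 1, and \eqref{Thetamon}, and then Jensen's inequality for the concave, homogeneous function $\Theta$:
\begin{align*}
w(A,d)&\le\int_{Q'}\Theta\big(G-B,H(G,B,z)\big)+\Theta\big(\Delta,\Phi_3(\Delta|0)\big)\\
&\le\Theta\Big(M,\int_{Q'}H(G,B,z)+\Phi_3(\Delta|0)\Big).
\end{align*}
Hence $w(A,d)\le\Theta(M,r)$.

\smallskip\noindent\textit{\textbf{Step 3} (The second relaxation on the left).}
Constant competitors in \eqref{F2} and \eqref{cross} give
\begin{equation}\label{detour}
\ell\le w(B,d)+\Phi_2(M)\le w(A,d)+\Phi_2(-M)+\Phi_2(M).
\end{equation}
Together with Step 2, this completes the proof.
\end{proof}

\section{Optimality of the bounds}\label{sect:opt}

\begin{theorem}\label{main}
Let $p>1$, let $h$ satisfy $(H_2)$--$(H_4)$, let $(A,B,d)$ be a state, and let $M:=A-B$.
If $(r,\ell)$ satisfies the three inequalities in \eqref{region} strictly, then there is $W$ satisfying $(H_1)$ such that
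\[
W_R(A,B,d)=r,\qquad W_L(A,B,d)=\ell.
\]
\end{theorem}

The main task is to approach the upper bound in \eqref{region}. We work with the set of admissible stresses
\[
K:=\{\sigma\in\R^{3\times2}:\sigma:F\le\Phi_2(F)\text{ for all }F\in\R^{3\times2}\}.
\]
It is compact and convex, it contains $0$ in its interior, and its support function is $\Phi_2$.

\subsection{Chains of stresses}
We say that a matrix $R$ \emph{exposes} a point $\sigma$ of a set $S$ if $\sigma:R>0$ and $\sigma:R>\sigma':R$ for all $\sigma'\in S\setminus\{\sigma\}$.
In that case $R$ also exposes $\sigma$ in $\conv S$.

\begin{definition}\label{chain}
A \emph{chain} is a finite sequence $(\sigma_0,\dots,\sigma_J)$ in $\R^{3\times2}$ with the following property.
For every $j\ge1$ there are an index $\pi(j)<j$ and vectors $b_j\in\Sp^2$, $n_j\in\Sp^1$, $a_j\in\R^3$ such that $R_j:=b_j\otimes n_j$ exposes $\sigma_{\pi(j)}$ in $\{\sigma_0,\dots,\sigma_{j-1}\}$ and
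\[
\sigma_j=\sigma_{\pi(j)}+a_j\otimes n_j^\perp,\qquad a_j\cdot b_j=0.
\]
\end{definition}

For a given $R_j$ the step has only two free parameters. Alternating two such steps provides four.

\begin{lemma}\label{stair}
Let $S$ be a chain in an open convex set $O$, and let $b\otimes n$ expose $\sigma$ in $S$, with $|b|=|n|=1$.
If $\sigma'\in O$ and $(\sigma'-\sigma)^\top b=0$, then $S$ can be extended to a chain in $O$ whose last term is as close to $\sigma'$ as we wish.
\end{lemma}

\begin{proof}
After a small change of $\sigma'$, we may assume that the range of $\sigma'-\sigma$ is the whole plane orthogonal to $b$.
Choose linearly independent unit vectors $n_1,n_2$ close to $n$, and write $\sigma'-\sigma=T_1+T_2$ with $T_i=a_i\otimes n_i^\perp$.
The vectors $a_1,a_2$ form a basis of that plane.
Thus $b'\mapsto a_2\cdot b'$ changes sign at $b$ along the great circle orthogonal to $a_1$, and the same holds with the indices exchanged.
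We can therefore choose unit vectors $b_i\perp a_i$ close to $b$ such that $R_i:=b_i\otimes n_i$ satisfy
\[
T_1:R_1=T_2:R_2=0,\qquad T_1:R_2>0,\qquad T_2:R_1>0.
\]
As $S$ is finite, both $R_1$ and $R_2$ expose $\sigma$ in $S$ if they are close enough to $b\otimes n$.

Starting from $\sigma$, add $T_1/k$ and $T_2/k$ alternately, $2k$ times in all.
After a step $T_1/k$, the new point is exposed by $R_2$ among all points obtained so far.
After a step $T_2/k$, it is exposed by $R_1$.
Hence we obtain a chain ending at $\sigma'$.
Its new terms lie within $C/k$ of the segment $[\sigma,\sigma']$, and so in $O$ for large $k$.
\end{proof}

\begin{proposition}\label{saturation}
For every $\sigma_0\in\inter K\setminus\{0\}$ and $\eps\in(0,1)$ there is a chain $(\sigma_0,\dots,\sigma_J)$ in $\inter K$ such that
\[
\max_j\ \sigma_j:(b\otimes n)\ge(1-\eps)\Phi_2(b\otimes n)\qquad\text{for all }b\in\R^3,\ n\in\R^2.
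\]
\end{proposition}

\begin{proof}
Decreasing $\eps$, assume that $\sigma_0\in K_0:=(1-\eps)K$.
Fix $\delta>0$ such that the open convex set $O:=K_0+\{T:\|T\|<\delta\}$ is contained in $K$.
For a chain $S$ in $O$ define
\[
f_S(b,n):=\max_{\sigma\in S\cup\{0\}}\sigma:(b\otimes n),\qquad I(S):=\int_{\Sp^2\times\Sp^1}f_S\de\mathcal H^3.
\]
Let $S_1:=(\sigma_0)$. Let $S_{k+1}$ be an extension of $S_k$ in $O$ for which $I$ is within $1/k$ of its supremum over all such extensions.
The functions $f_{S_k}$ increase and are locally equi-Lipschitz, so they converge locally uniformly to a function $f$.
This limit is convex and positively $1$-homogeneous in $b$.

Almost every $(b,n)\in\Sp^2\times\Sp^1$ has the following two properties: $f(\cdot,n)$ is differentiable at $b$, and $\sigma\mapsto\sigma:(b\otimes n)$ is injective on the countable set of all terms of the chains $S_k$.
Fix such a pair with $f(b,n)>0$. We claim that
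\begin{equation}\label{sat}
f(b,n)=(1-\eps)\Phi_2(b\otimes n)+\delta.
\end{equation}
For large $k$, the matrix $b\otimes n$ exposes a term $\sigma^k$ of $S_k$.
Let $\tau^k$ minimize $|(\sigma^k-\tau)^\top b|$ over $\tau\in K_0$, and write $(\sigma^k-\tau^k)^\top b=\delta y^k$.
Then $|y^k|<1$ because $\sigma^k\in O$. By minimality, $\tau^k$ maximizes $\tau:(b\otimes y^k)$ on $K_0$.
Fix $a\perp b$ with $|a|=1/2$, and set
\[
q^k:=n-(n\cdot y^k)y^k,\qquad\sigma^k_\pm:=\tau^k+\delta\,(b\otimes y^k\pm a\otimes q^k).
\]
For $|x|=1$, the Cauchy--Schwarz inequality for the form $\mathrm{Id}-y^k\otimes y^k$ gives $(q^k\cdot x)^2\le1-(y^k\cdot x)^2$. Therefore
\[
\|b\otimes y^k\pm a\otimes q^k\|^2\le\tfrac14+\tfrac34|y^k|^2<1,
\]
and $\sigma^k_\pm\in O$. Moreover, $(\sigma_\pm^k-\sigma^k)^\top b=0$.
By Lemma \ref{stair}, for either sign there is an extension of $S_k$ with a term within $1/k$ of $\sigma^k_\pm$.
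The value of $I$ on this extension is at most $I(S_{k+1})+1/k$.

Pass to a subsequence along which $\tau^k\to\tau$, $y^k\to y$, and $\sigma^k_\pm\to\sigma_\pm$.
In the limit, the integral of $\max\{f(b',n'),\sigma_\pm:(b'\otimes n')\}$ does not exceed that of $f$. By continuity,
\[
\sigma_\pm:(b'\otimes n')\le f(b',n')\qquad\text{for all }b',n'.
\]
Equality holds at $(b,n)$, so both vectors $\sigma_\pm n$ are subgradients of $f(\cdot,n)$ at $b$.
They must coincide, and their difference is $2\delta(1-(n\cdot y)^2)a$. Hence $y=\pm n$.
Now $f(b,n)=\tau:(b\otimes n)+\delta\,y\cdot n$, and $\tau$ maximizes the product with $b\otimes y$ on $K_0$.
The case $y=-n$ would give $f(b,n)=-(1-\eps)\Phi_2(-b\otimes n)-\delta<0$.
Thus $y=n$, and \eqref{sat} follows.

By continuity, \eqref{sat} holds throughout the open subset $\{f>0\}$ of $\Sp^2\times\Sp^1$.
This set then equals $\{f\ge\delta\}$ and is also closed.
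It is nonempty since $\sigma_0\ne0$, so it is all of $\Sp^2\times\Sp^1$.
By uniform convergence, $S_k$ has the required property for large $k$.
\end{proof}

\subsection{Modification of a stress field on a small set}
A \emph{stress field} is a periodic field $\Sigma=\nabla^\perp\psi$ with $\psi\colon\R^2\to\R^3$ Lipschitz.
It is divergence free, so
\begin{equation}\label{divfree}
\int_{Q'}\Sigma:(F+\nabla\varphi)=\Big(\int_{Q'}\Sigma\Big):F\qquad\text{for }F\in\R^{3\times2},\ \varphi\in C_c^\infty(Q';\R^3).
\end{equation}
The next lemma realizes one step of a chain by a stress field.
The set $E$ on which the stress is to be changed has no prescribed shape.
The error is measured by how far a large matrix, almost parallel to $b\otimes n$ and carried by $E$, is from being a gradient.

\begin{lemma}\label{onestep}
Let $\cP\subset\R^{3\times2}$ be compact and convex, and let $R=b\otimes n$ expose $\sigma$ in $\cP$, with $|b|=|n|=1$.
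Let $a\perp b$, and set $\sigma':=\sigma+a\otimes n^\perp$ and $\cP':=\conv(\cP\cup\{\sigma'\})$.
Let $D\in\R^{3\times2}$ and $\gamma>0$.
For every sufficiently large $\mu$ there are $\gamma',\Lambda>0$ such that the following holds with $Z:=\mu R-D$.

Let $\Sigma$ be a stress field with values in $\cP_{\gamma'}$, let $E$ be a periodic measurable set, and let $u\colon\R^2\to\R^3$ be Lipschitz with periodic gradient. Put
\[
\cE:=\int\big(|\nabla u-Z\chi_E|-1\big)^+,
\]
and assume $\Lambda(|E|+\cE)<1$.
Then there is a stress field $\Sigma'$ with values in $\cP'_\gamma$ and with the same mean as $\Sigma$, such that
\begin{gather}
|\{\Sigma'\ne\Sigma\}|\le\Lambda(|E|+\cE),\label{changed}\\
\int_E\Sigma':Z\le(\sigma':Z+\gamma)|E|+\gamma\cE.\label{work}
\end{gather}
\end{lemma}

\begin{proof}
We use parameters $\delta\in(0,1/4]$, $\mu\ge(1+|D|)/\delta$, and
\[
\gamma'=s:=\min\{\delta^2,\delta/\mu\}.
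\]
They are fixed in this order at the end of the proof, and $\Lambda\ge C_\delta$ is fixed last.
Constants $C$ depend only on $\cP$, $a$, and $D$.

\smallskip\noindent\textit{\textbf{Step 1} (A scalar potential).}
Let $m:=b\cdot u/\mu$ and $k:=(|\nabla u-Z\chi_E|-1)^+$. Then
\[
|\nabla m-n\chi_E|\le\delta+k/\mu.
\]
Apply Lemma \ref{trunc} to $m$ twice, with $V=[0,n]_\delta$ and with $V=\{0\}_\delta$. We obtain $m_1$ and $m_0$ such that
\begin{align*}
\nabla m_1&\in[0,n]_{2\delta},&|\{m_1\ne m\}|&\le C_\delta\cE/\mu,\\
|\nabla m_0|&\le2\delta,&|\{m_0\ne m\}|&\le C_\delta(|E|+\cE).
\end{align*}
The function $v:=m_1-m_0$ is periodic and $2$-Lipschitz, and
\begin{equation}\label{v1}
\nabla v\in[0,n]_{4\delta}\ \text{ a.e.},\qquad|\{v\ne0\}|\le2C_\delta(|E|+\cE).
\end{equation}
With $E':=\{m_1\ne m\}\cup\{k>\delta\mu\}$ we also have
\begin{equation}\label{v2}
|\nabla v-n|\le4\delta\ \text{ a.e.\ in }E\setminus E',\qquad|E'|\le(C_\delta+\delta^{-1})\cE/\mu.
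\end{equation}

\smallskip\noindent\textit{\textbf{Step 2} (The new field).}
We smooth $\Sigma$ where $v\ne0$, on a scale much larger than $|v|$. Let
\[
\rho(x):=\sup_{y\in\R^2}\big(s^{-1}|v(y)|-s|x-y|\big).
\]
This function is periodic and $s$-Lipschitz, and $|v|\le s\rho$.
If $\rho(x)>0$, then $x$ lies in an open disc with some center $y$ and radius $|v(y)|/s^2$.
The function $v$ has no zero in the concentric disc of radius $|v(y)|/2$, so $(\chi_{\{v\ne0\}})^*(x)\ge s^4/4$.
By the maximal inequality,
\begin{equation}\label{supp}
|\{\rho>0\}|\le Cs^{-4}|\{v\ne0\}|.
\end{equation}

Write $\Sigma=\nabla^\perp\psi$ and $\overline\Sigma:=T_\rho\Sigma$. By convexity, $\overline\Sigma$ takes values in $\cP_s$.
Let $\zeta\colon\R^{3\times2}\to[0,1]$ be $\delta^{-1}$-Lipschitz, equal to $1$ on $\{\sigma\}_\delta$ and to $0$ outside $\{\sigma\}_{2\delta}$. Define
\[
\Sigma':=\nabla^\perp\big(T_\rho\psi+\zeta(\overline\Sigma)\,v\,a\big).
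\]
By \eqref{T2}, we have $|v\,\nabla(\zeta\circ\overline\Sigma)|\le Cs/\delta\le C\delta$ in $\{\rho>0\}$.
The periodic function $\zeta(\overline\Sigma)v$ is bounded by $|v|$, which vanishes on $\{\rho=0\}$.
It is therefore continuous, and hence globally Lipschitz.
Thus $\Sigma'$ is a stress field with the same mean as $\Sigma$.
The two fields agree a.e.\ on $\{\rho=0\}$, so \eqref{changed} follows from \eqref{v1} and \eqref{supp} for large $\Lambda$.

By \eqref{T1}, the vector $q:=\nabla(\zeta(\overline\Sigma)v)$ satisfies
\begin{equation}\label{newfield}
|\Sigma'-\overline\Sigma-a\otimes q^\perp|\le Cs,\qquad|q-\zeta(\overline\Sigma)\nabla v|\le C\delta\quad\text{a.e.}
\end{equation}
Where $\zeta(\overline\Sigma)=0$, the field $\Sigma'$ is within $C\delta$ of $\cP$.
Elsewhere it is within $C\delta$ of the segment $[\sigma,\sigma']$, by \eqref{v1}.
So $\Sigma'$ takes values in $\cP'_{C\delta}$.

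\smallskip\noindent\textit{\textbf{Step 3} (The estimate on $E$).}
Let $\widehat\Sigma$ be the nearest point to $\overline\Sigma$ in $\cP$.
Since $a\perp b$, we have $(a\otimes q^\perp):R=0$ and $\sigma':R=\sigma:R$.
From \eqref{newfield} and $\mu s\le\delta$ we get
\begin{equation}\label{pointwise}
(\Sigma'-\sigma'):Z\le\mu\,(\widehat\Sigma-\sigma):R+C\delta+|D|\,|\Sigma'-\sigma'|.
\end{equation}
The first term on the right is nonpositive, so the right-hand side is at most $C$ a.e.

By compactness there is $c_\delta>0$, depending only on $\cP$, $R$, and $\delta$, such that $(\widehat\Sigma-\sigma):R\le-c_\delta$ wherever $|\widehat\Sigma-\sigma|\ge\delta/2$.
At these points the right-hand side of \eqref{pointwise} is at most $C-\mu c_\delta$, which is negative for large $\mu$.
At all other points $\zeta(\overline\Sigma)=1$.
If such a point lies in $E\setminus E'$, then \eqref{v2} and \eqref{newfield} give $|\Sigma'-\sigma'|\le C\delta$. Altogether,
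\[
\int_E(\Sigma'-\sigma'):Z\le C\delta|E|+C(C_\delta+\delta^{-1})\cE/\mu.
\]
Choose $\delta$ with $C\delta\le\gamma$. Then \eqref{work} holds for all sufficiently large $\mu$.
\end{proof}

\subsection{The upper bound is optimal}
Fix a state $(A,B,d)$ and let $M:=A-B$.
Our densities have the form
\begin{equation}\label{form}
W=W_0+\beta(1+|\cdot|^p),\qquad W_0\ge0\text{ Lipschitz},\quad\beta>0.
\end{equation}
Every such $W$ satisfies $(H_1)$.

\begin{proposition}\label{top}
Let $\sum_{i=1}^k\lambda_i\otimes\nu_i=(M|0)$ with $\nu_i\in\Sp^2$, and let $\eps>0$.
There is $W_0$ such that, for all small $\beta$, the density \eqref{form} satisfies
\begin{align}
W_R(A,B,d)&\le\sum_ih(\lambda_i,\nu_i)+\eps,\label{topR}\\
W_L(A,B,d)&\ge\sum_i\Phi_2\big((\lambda_i\otimes\nu_i)^\alpha\big)+\Phi_2(M)+\Phi_2(-M)-4\eps.\label{topL}
\end{align}
\end{proposition}

\begin{proof}
\textit{\textbf{Step 1} (The chain and the amplitudes).}
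Choose $\sigma_0\in\inter K\setminus\{0\}$ with
\begin{equation}\label{sigma0}
-\sigma_0:M\ge\Phi_2(-M)-\eps.
\end{equation}
Apply Proposition \ref{saturation} with a sufficiently small tolerance.
We obtain a chain $(\sigma_0,\dots,\sigma_J)$, necessarily with $J\ge1$, for which we use the notation of Definition \ref{chain}.
Assign each dyad $\lambda_i\otimes\nu_i$ to an index $j$ maximizing $\sigma_j:(\lambda_i\otimes\nu_i)^\alpha$.
Let $P_j$ be the sum, possibly empty, of the dyads assigned to $j$. Then
\begin{equation}\label{Pj}
\begin{gathered}
\sum_jP_j=(M|0),\qquad\sum_j\Phi_3(P_j)\le\sum_ih(\lambda_i,\nu_i),\\
\sum_j\sigma_j:P_j^\alpha\ge\sum_i\Phi_2\big((\lambda_i\otimes\nu_i)^\alpha\big)-\eps.
\end{gathered}
\end{equation}
Let $\cP^j:=\conv\{\sigma_0,\dots,\sigma_j\}$.
Since $\sigma_j:R_j=\sigma_{\pi(j)}:R_j>0$, there is $c>0$ such that
\begin{equation}\label{slack}
(\cP^J)_{2c}\subset K,\qquad\sigma_j:R_j\ge2c\quad(j\ge1).
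\end{equation}

We choose parameters backwards, for $j=J,\dots,1$. Once those with larger index are fixed, set
\[
D_j:=P_j^\alpha+\sum_{l:\,\pi(l)=j}\mu_lR_l.
\]
Pick $\gamma_j>0$ with
\begin{equation}\label{gammas}
\gamma_j\le\frac cJ,\qquad\gamma_j\Big(1+\sum_{l>j}|Z_l|\Big)\le\frac\eps J,\qquad\gamma_j\le\gamma_{j+1}'\ \text{ if }j<J.
\end{equation}
Apply Lemma \ref{onestep} to $\cP^{j-1}$, $R_j$, $a_j$, $D_j$, and $\gamma_j$.
This gives $\mu_j$, $\gamma_j'$, $\Lambda_j$, and $Z_j:=\mu_jR_j-D_j$.
By \eqref{slack}, we may take $\mu_j$ so large that
\begin{equation}\label{Zj}
|Z_j|\ge1,\qquad\sigma_j:Z_j\ge c|Z_j|.
\end{equation}
Finally, define $D_0$ by the same formula, and set $Z_0:=A-D_0$.

Introduce the numbers
\[
q_0:=\sigma_0:Z_0,\qquad q_j:=\sigma_j:Z_j+\gamma_j+|Z_j|\sum_{1\le i<j}\gamma_i\quad(j\ge1),\qquad\bar q:=\sum_{j=0}^Jq_j.
\]
The terms containing $\mu_l$ cancel in $\sum_j\sigma_j:Z_j$, because $(\sigma_l-\sigma_{\pi(l)}):R_l=0$. By \eqref{gammas},
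\begin{equation}\label{qbar}
\bar q\le\sigma_0:A-\sum_j\sigma_j:P_j^\alpha+\eps.
\end{equation}

\smallskip\noindent\textit{\textbf{Step 2} (The wells).}
All the quantities above are now fixed.
For small $t>0$, define a probability measure $\theta$ on $\{0,\dots,J\}$ by $\theta_j:=t^j$ for $j\ge1$ and $\theta_0:=1-\sum_{j\ge1}t^j$.
Let $\pi_j(i)$ be the first term not exceeding $j$ in the sequence $i,\pi(i),\pi(\pi(i)),\dots$.
The level sets of $\pi_j$ form a partition, which is trivial for $j=0$ and consists of singletons for $j=J$.
In passing from $j-1$ to $j$, exactly one class is divided, into $I_j:=\pi_j^{-1}(j)$ and $I_j':=\pi_j^{-1}(\pi(j))$.
Consequently the functions
\[
g_j:=\frac{\chi_{I_j}}{\theta(I_j)}-\frac{\chi_{I_j'}}{\theta(I_j')},\qquad j=1,\dots,J,
\]
form an orthogonal basis of the functions with mean zero in $L^2(\theta)$.
The least elements of $I_j$ and $I'_j$ are $j$ and $\pi(j)$.
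Hence, as $t\to0$, the product $\theta_ig_j(i)$ tends to $1$ if $i=j$, to $-1$ if $i=\pi(j)$, and to $0$ otherwise.

For real numbers $\tau_1,\dots,\tau_J$, define $3\times3$ matrices
\[
X_i:=(A|d)+\sum_{j=1}^J\mu_jg_j(i)\,b_j\otimes(n_j,\tau_j),\qquad Y_i=(G_i|z_i):=X_i-\frac{P_i}{\theta_i}.
\]
Adding the terms of the sum one at a time shows that $\sum_i\theta_i\delta_{X_i}$ is a laminate of finite order with barycenter $(A|d)$.
By \eqref{Pj}, $\sum_i\theta_iY_i=(B|d)$.
The matrices $G_i$ do not depend on the $\tau_j$, and
\begin{equation}\label{limit}
\theta_iG_i\to Z_i\quad\text{as }t\to0,\qquad i=0,\dots,J.
\end{equation}

We use the tilts $\tau_j$ to store the numbers $q_i$ in the directors.
Fix a unit vector $\xi$ with $\xi\cdot b_j\ne0$ for all $j$.
The function $i\mapsto(q_i+\xi\cdot P_ie_3)/\theta_i-\bar q$ has mean zero with respect to $\theta$.
It therefore equals $\sum_j\mu_j\tau_j(\xi\cdot b_j)g_j$ for suitable $\tau_j$. With this choice,
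\begin{equation}\label{tag}
\xi\cdot(z_i-d)=\frac{q_i}{\theta_i}-\bar q,\qquad i=0,\dots,J.
\end{equation}

\smallskip\noindent\textit{\textbf{Step 3} (An inequality for arbitrary microstructures).}
Let $F\in\R^{3\times2}$, let $\varphi\in C_c^\infty(Q';\R^3)$, and let $E_0,\dots,E_J$ be a measurable partition of $Q'$.
Extend $\varphi$ and the sets $E_j$ periodically, and put
\[
G:=\sum_jG_j\chi_{E_j},\qquad\Delta:=F+\nabla\varphi-G,\qquad v_j:=\frac{|E_j|}{\theta_j},\qquad\Lambda_0:=1+\frac{2|\sigma_0|}{c}.
\]
We claim that, for $t$ small enough and for all such $F$, $\varphi$, and $E_j$,
\begin{equation}\label{key}
\int\Phi_2(\Delta)+\Lambda_0\Big|\sum_jv_jq_j-\bar q\Big|\ge\sigma_0:F-\bar q-\eps.
\end{equation}

We first dispose of the case in which
\[
\mathcal N:=\int|\Delta|+\sum_{j\ge1}v_j|Z_j|
\]
is large. For small $t$ we have $v_0\le2$ and $|\theta_jG_j-Z_j|\le1$.
By \eqref{slack} and \eqref{Zj},
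\begin{gather*}
\int\Phi_2(\Delta)\ge\int\big(\sigma_0:\Delta+c|\Delta|\big)\ge\sigma_0:F+c\int|\Delta|-2|\sigma_0|\sum_{j\ge1}v_j|Z_j|-C,\\
\sum_jv_jq_j-\bar q\ge c\sum_{j\ge1}v_j|Z_j|-C,
\end{gather*}
where $C$ depends only on the data of Step 1.
The left-hand side of \eqref{key} is thus at least $\sigma_0:F+c\,\mathcal N-C$.
This proves \eqref{key} when $\mathcal N\ge\mathcal N_0$, with $\mathcal N_0$ independent of $t$.

\smallskip\noindent\textit{\textbf{Step 4} (The stress field).}
Assume now that $\mathcal N\le\mathcal N_0$.
The symbols $O$ and $o$ refer to $t\to0$ and are uniform over all such $F$, $\varphi$, and $E_j$.
For $j\ge1$, let $\cE_j$ be the quantity $\cE$ of Lemma \ref{onestep} for $u=\theta_j(Fx+\varphi)$, $E=E_j$, and $Z=Z_j$.
We have $\nabla u=\theta_j(\Delta+G)$.
By \eqref{limit}, for small $t$ we have $|\theta_jG_i|\le1$ for $i<j$, as well as $|\theta_jG_j-Z_j|\le1$. Therefore
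\begin{equation}\label{Ej}
\cE_j\le\theta_j\Big(\int|\Delta|+\sum_{l>j}v_l|Z_l|+o(1)\Big).
\end{equation}
In particular, $|E_j|+\cE_j=O(t^j)$, so the smallness assumption of Lemma \ref{onestep} holds for small $t$.

Start from the constant field $\Sigma^0:=\sigma_0$, and apply the lemma for $j=1,\dots,J$ in succession.
The last condition in \eqref{gammas} makes this possible.
We obtain stress fields $\Sigma^j$ with mean $\sigma_0$ and with values in $(\cP^j)_{\gamma_j}$.
By \eqref{work}, \eqref{limit}, and \eqref{Ej},
\[
\int_{E_j}\Sigma^j:G_j\le v_j(\sigma_j:Z_j+\gamma_j)+\gamma_j\Big(\int|\Delta|+\sum_{l>j}v_l|Z_l|\Big)+o(1)\qquad(j\ge1),
\]
while $\int_{E_0}\Sigma^0:G_0=v_0q_0+o(1)$.
By \eqref{changed}, the fields $\Sigma^J$ and $\Sigma^j$ differ on a set of measure $O(t^{j+1})$, whereas $|G_j|=O(t^{-j})$.
These estimates therefore remain valid with $\Sigma^J$ in place of $\Sigma^j$.
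Summing them and using $\sum_j\gamma_j\le c$, we find
\[
\int\Sigma^J:G\le\sum_jv_jq_j+c\int|\Delta|+o(1).
\]
Since $\gamma_J\le c$, \eqref{slack} gives $\Phi_2(\Delta)\ge\Sigma^J:\Delta+c|\Delta|$ a.e. Together with \eqref{divfree}, this yields
\[
\int\Phi_2(\Delta)\ge\sigma_0:F-\sum_jv_jq_j-o(1).
\]
As $\Lambda_0\ge1$, inequality \eqref{key} follows for small $t$. We fix such a $t$.

\smallskip\noindent\textit{\textbf{Step 5} (The two energies).}
Define
\[
W_0:=(2c_h+\Lambda_0)\dist\big(\cdot,\{Y_0,\dots,Y_J\}\big).
\]
Apply Lemma \ref{laminate} to $\sum_j\theta_j\delta_{X_j}$, and take $Y=Y_j$ on the $j$-th set of the resulting partition of $Q$.
This field has mean $(B|d)$, so \eqref{F3} gives
\[
W_R(A,B,d)\le H(A,B,d)\le\sum_j\Phi_3(P_j)+\beta\sum_j\theta_j(1+|Y_j|^p).
\]
By \eqref{Pj}, this proves \eqref{topR} for small $\beta$.

Now let $F\in\R^{3\times2}$, and let $(\varphi,G',z)$ be admissible for $w(F,d)$ in \eqref{F1}.
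Let $E_j$ be the set where $Y_j$ is the well nearest to $(G'|z)$, choosing the least index in case of a tie.
Use the notation of Step 3, and let $\mathcal D:=\sum_j\int_{E_j}|(G'|z)-Y_j|$.
By \eqref{tag} and $\int z=d$,
\[
\Big|\sum_jv_jq_j-\bar q\Big|=\Big|\sum_j\int_{E_j}\xi\cdot(z_j-z)\Big|\le\mathcal D.
\]
Also $\int\Phi_2(\Delta)\le\int\Phi_2(F+\nabla\varphi-G')+2c_h\mathcal D$.
Since $\int W(G'|z)\ge(2c_h+\Lambda_0)\mathcal D$, inequality \eqref{key} gives
\[
w(F,d)\ge\sigma_0:F-\bar q-\eps\qquad\text{for every }F\in\R^{3\times2}.
\]
This lower bound is affine in $F$. Inserting it in \eqref{F2} and using Jensen's inequality and \eqref{qbar}, we obtain
\[
W_L(A,B,d)\ge\sigma_0:B-\bar q-\eps+\Phi_2(M)\ge-\sigma_0:M+\sum_j\sigma_j:P_j^\alpha+\Phi_2(M)-2\eps.
\]
Now \eqref{topL} follows from \eqref{sigma0} and \eqref{Pj}.
\end{proof}

\subsection{The remaining values}
For the lower bound on $\ell$ in \eqref{region}, it suffices to use two wells that are compatible in the membrane and incompatible in three dimensions.

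\begin{proposition}\label{bottom}
For all $r,\eps>0$ there is $W_0$ such that, for all small $\beta$, the density \eqref{form} satisfies $W_R(A,B,d)>r$ and $W_L(A,B,d)<\Phi_2(M)+\eps$.
\end{proposition}

\begin{proof}
Let $T:=e_1\otimes e_1+e_3\otimes e_3$, let $s>0$, and let $W_0:=\dist(\cdot,\{(B|d)\pm sT\})$.
Apply Lemma \ref{laminate} in the plane to the matrices $B\pm se_1\otimes e_1$ with equal weights, and take $z=d\pm se_3$ on the two sets.
Then \eqref{F1} gives $w(B,d)\le C\beta$, with $C$ depending on $s$.
By \eqref{detour}, $W_L(A,B,d)\le\Phi_2(M)+C\beta$.

On the other hand,
\[
c_0:=\inf\Big\{\int_Q\dist(Y,\{\pm T\})+\Phi_3(\nabla u-Y):u\in W^{1,1},\ Y\in L^1,\ \int_QY_{11}=0\Big\}>0.
\]
Otherwise Theorem \ref{twowell} would give fields $Y$ converging in $L^1$ to $T$ or to $-T$, in contradiction with the constraint.
By translation and scaling in \eqref{F3}, $H(F,B,z)\ge c_0s$ for all $F$ and $z$.
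Hence $W_R(A,B,d)\ge c_0s$, and we choose $s>r/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The concave function $\Theta(M,\cdot)$ is continuous at $r>\Phi_3(M|0)$.
Hence there are matrices $P_i$ with sum $(M|0)$ such that
\[
\sum_i\Phi_3(P_i)<r,\qquad\sum_i\Phi_2(P_i^\alpha)+\Phi_2(M)+\Phi_2(-M)>\ell.
\]
Decompose each $P_i$ into dyads, almost optimally for $\Phi_3$. By subadditivity, this does not decrease the second sum.
Propositions \ref{top} and \ref{bottom} now give Lipschitz functions $W_0^+,W_0^-\ge0$ and a number $\beta>0$ with the following property.
If $r(s)$ and $\ell(s)$ denote the values of $W_R$ and $W_L$ at $(A,B,d)$ for
\[
W^s:=\max\{s,0\}W_0^++\max\{-s,0\}W_0^-+\beta(1+|\cdot|^p),\qquad-1\le s\le1,
\]
then $r(1)<r<r(-1)$ and $\ell(-1)<\ell<\ell(1)$.

If $W'\le kW$ with $k\ge1$, the cell formulas give $W'_L\le kW_L$ and $W'_R\le kW_R$.
Since $W^{s'}\le(1+C|s-s'|)W^s$, the functions $r(\cdot)$ and $\ell(\cdot)$ are continuous.
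So there is $s$ with $r-r(s)=\ell-\ell(s)=:c$.
If $s\ge0$, then $r(s)\le r(1)<r$. If $s\le0$, then $\ell(s)\le\ell(-1)<\ell$. In both cases $c>0$.
Adding $c$ to the bulk density adds $c$ to both $W_L$ and $W_R$, so $W:=W^s+c$ has the required properties.
\end{proof}

\section{The best constant and explicit formulas}\label{sect:const}

\begin{theorem}\label{constant}
Let $h$ satisfy $(H_2)$--$(H_4)$.
The least constant $\kappa(h)$ such that $\cF_L\le\kappa(h)\cF_R$ for all $W$ satisfying $(H_1)$ is given by \eqref{kappa}, and
\[
3\le\kappa(h)\le3c_h^2.
\]
Neither bound can be improved in the class of densities satisfying $(H_2)$ with a given $c_h$.
There is no constant $C$ such that $\cF_R\le C\cF_L$ for all $W$ satisfying $(H_1)$.
\end{theorem}

\begin{proof}
Let $\kappa$ be the right-hand side of \eqref{kappa}; the maximum exists by Lemma \ref{Thetaprop}.
Theorem \ref{bounds} and homogeneity give $W_L\le\kappa W_R$.
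Also $\Phi_2(M)\le\kappa\,\Phi_3(M|0)$ for all $M$, so $h_L\le\kappa h_R$ by \eqref{surf}.
Hence $\cF_L\le\kappa\cF_R$.

Let $M$ attain the maximum.
By \eqref{Thetamon}, the pair $(r,\kappa)$ satisfies \eqref{region} strictly for every $r>1$.
Apply Theorem \ref{main} and evaluate the energies at an affine $g$ and at constant $G$ and $d$.
We obtain $\cF_L/\cF_R=\kappa/r$.
Letting $r\to1$ shows that $\kappa(h)=\kappa$. Letting $r\to\infty$ proves the last assertion.

Choose $M\ne0$ with $\Phi_2(-M)\ge\Phi_2(M)$, normalized by $\Phi_3(M|0)=1$.
Each of the three terms in \eqref{kappa} is then at least $\Phi_2(M)\ge1$, so $\kappa\ge3$.
Since $|P^\alpha|_*\le|P|_*$, \eqref{Phibounds} gives $\Phi_2(\pm P^\alpha)\le c_h^2\,\Phi_3(P)$.
Each term in \eqref{kappa} is therefore at most $c_h^2$.
In particular, $\kappa=3$ for $h=|\lambda|$.

Finally, let $0<\delta<1$ and $h(\lambda,\nu)=|\lambda|f(|\nu_3|)$, where $f\colon[0,1]\to[c_h^{-1},c_h]$ is continuous, $f(0)=c_h$, and $f(\delta)=c_h^{-1}$.
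Then $\Phi_2=c_h|\cdot|_*$.
Each $\tilde\eta$ is a multiple of the sum of the two unit vectors $(\sqrt{1-\delta^2}\,\eta,\pm\delta)$, which gives $\Phi_3(M|0)\le|M|_*/(c_h\sqrt{1-\delta^2})$.
Thus $\kappa\ge3c_h^2\sqrt{1-\delta^2}$.
\end{proof}

The function $\Theta$ is explicit when $h$ is already relaxed and is symmetric about the mid-plane.
Recall that the identity $h(\lambda,\nu)=\Phi_3(\lambda\otimes\nu)$ characterizes the $BV$-elliptic densities in our class \cite[Theorem 3.7]{EKM}.

\begin{proposition}\label{symmetric}
In addition to $(H_2)$--$(H_4)$, assume that
\[
h(\lambda,\nu)=\Phi_3(\lambda\otimes\nu)=h(\lambda,(\nu_1,\nu_2,-\nu_3))\qquad\text{for all }\lambda,\nu.
\]
Then $\Phi_3(M|0)=\Phi_2(M)$ and $\Theta(M,r)=r$. Consequently the optimal upper bound and the best constant are
\[
W_L\le W_R+\Phi_2(A-B)+\Phi_2(B-A),\qquad\kappa(h)=2+\max_{M\ne0}\frac{\Phi_2(-M)}{\Phi_2(M)}.
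\]
\end{proposition}

\begin{proof}
The function $\Phi_3$ is convex and even in the third column, so $\Phi_3(P^\alpha|0)\le\Phi_3(P)$.
If $P$ is a dyad, then $P^\alpha=\lambda\otimes\eta$ with $\eta\in\Sp^1$, and
\[
\Phi_2(P^\alpha)\le h(\lambda,\tilde\eta)=\Phi_3(P^\alpha|0)\le\Phi_3(P).
\]
By subadditivity, $\Phi_2(P^\alpha)\le\Phi_3(P)$ for every $P$.
The assertions follow from \eqref{Phibounds}, \eqref{Thetamon}, and \eqref{kappa}.
\end{proof}

For $h=|\lambda|$ this gives \eqref{euclid}.

\begin{remark}
If $W$ is convex, Jensen's inequality in \eqref{F3} and \eqref{F4} gives $W_R(A,B,d)=W(B|d)+\Phi_3(M|0)$.
By \eqref{detour}, $W_L(A,B,d)\le W(B|d)+\Phi_2(M)$.
In the setting of Proposition \ref{symmetric} we then have $W_L\le W_R$.
There, the excess of $W_L$ over $W_R$ is entirely an effect of nonconvexity.
\end{remark}

The density $|\lambda\cdot\nu|$, for which the two paths agree when $W=0$ \cite[Proposition 5.1]{CMMO}, does not satisfy the lower bound in $(H_2)$.
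The best constants of its coercive approximations diverge.

\begin{proposition}\label{normal}
Let $h_\eps(\lambda,\nu):=|\lambda\cdot\nu|+\eps|\lambda|$, with $0<\eps\le1$. Then, for an absolute constant $C$,
\[
\frac1{2\eps}\le\kappa(h_\eps)\le\frac1{2\eps}+C.
\]
At every state with $A=B$, the supremum of $W_L/W_R$ over the densities satisfying $(H_1)$ with $W_R>0$ is already at least $1/(2\eps)$.
\end{proposition}

\begin{proof}
For $M\in\R^{3\times2}$ write $\tr M:=M_{11}+M_{22}$.
The dyads $\lambda\otimes\eta$ with $\lambda\cdot\tilde\eta=0$ span $\{\tr M=0\}$.
Expanding $M$ in a fixed basis consisting of $e_1\otimes e_1$ and five such dyads gives the upper bound in
\[
|\tr M|\le\Phi_2(M)\le|\tr M|+C\eps|M|,\qquad\Phi_3(P)\ge|\tr P|+\eps|P|.
\]
The lower bounds follow from subadditivity.
In particular, $\Phi_2(\pm M)\le C\Phi_3(M|0)$.
For a dyad $P=\lambda\otimes\nu$ we have
\[
2|\tr P^\alpha|=\big|\lambda\cdot\nu+\lambda\cdot(\nu_1,\nu_2,-\nu_3)\big|\le|\lambda\cdot\nu|+|\lambda|\le h_\eps(\lambda,\nu)/\eps.
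\]
Hence $\Phi_2(P^\alpha)\le(\frac1{2\eps}+C)\Phi_3(P)$ for all $P$, and \eqref{kappa} gives the upper bound.

Now take $P:=\frac12(e_1-e_3)\otimes(e_1+e_3)$.
Then $\Phi_3(\pm P)=\eps$ and $\Phi_2(\pm P^\alpha)\ge1/2$.
The pair $\{P,-P\}$ in \eqref{Theta} shows that $\Theta(0,1)\ge1/(2\eps)$.
The remaining assertions follow from Theorem \ref{main} with $M=0$.
\end{proof}

\section{Conclusions}\label{sect:concl}

For every interfacial density satisfying $(H_2)$--$(H_4)$ and at every state, the closure of the set of attainable pairs $(W_R,W_L)$ is the region \eqref{region}, and every interior point of this region is attained.
Thus the equality found in \cite{CMMO} for one purely interfacial energy has a one-sided counterpart for general bulk energies, namely $\cF_L\le\kappa(h)\cF_R$.
No admissible choice of $h$ brings the constant below $3$.

We have not decided which boundary points of \eqref{region} are attained.
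Our examples depend on the state, they are not frame indifferent, and we have no uniform control of their constants $c_W$.
Better bounds may therefore hold under frame indifference or for a prescribed $c_W$.
By Theorem \ref{main}, a smaller closed region can only be obtained by restricting the class of bulk densities in some such way.

\end{document}
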